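\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\overline{M}_\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Consistency of a Lipschitz Lower Confidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Plausible Inference Overview}

A stochastic simulation is run at covariates $x$ in a metric space $(\X,s)$, and each run returns a normal observation with unknown mean $\mu(x)$ and unknown variance $\sigma^2(x)$. The function $\mu$ is Lipschitz, with smallest Lipschitz constant $\lambda^\star$. An experiment selects design points $X_1,\ldots,X_k$ and makes $n_i=n(k,X_i)$ replications at $X_i$, with sample mean $\hat\mu_i$ and unbiased sample variance $\hat\sigma_i^2$.

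Plausible inference (see Plumlee and Nelson \cite{pn} and Eckman et al.\ \cite{epn}) draws conclusions about unsimulated covariates by asking which functions $\phi$ could have produced these data. Fit is measured here by the discrepancy
$$d^1(\phi)=\sum_{i=1}^k\frac{\sqrt{n_i}\,|\hat\mu_i-\phi(X_i)|}{\hat\sigma_i}.$$
Given the design, $d^1(\mu)$ is a sum of absolute values of independent Student variables with $n_i-1$ degrees of freedom. Fix $\alpha\in(0,1)$, let $D_\alpha$ be the $1-\alpha$ quantile of $d^1(\mu)$, and call $\phi$ plausible when $d^1(\phi)\le D_\alpha$. The quantile may be computed with or without conditioning on the design; our proof covers both choices.

A covariate is discarded if it fails to be optimal, or feasible, under every plausible $\lambda^\star$-Lipschitz function. This rule needs a value for $\lambda^\star$, and Keslin et al.\ \cite{kan} study its use with an estimated one.

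\section{Lipschitz Bound Consistency Proofs}

For $\lambda\ge0$, write $\M$ for the functions on $\X$ with Lipschitz constant at most $\lambda$. Reject $\lambda$ when $\inf_{\phi\in\M}d^1(\phi)>D_\alpha$, and let $\hat\lambda_\alpha\in[0,\infty]$ be the infimum of the values not rejected. Since $\mu$ is plausible with probability $1-\alpha$, we have $\Prob(\hat\lambda_\alpha\le\lambda^\star)\ge1-\alpha$. The main result of Keslin \cite{keslin} is that this lower confidence bound is consistent, meaning that for $\lambda<\lambda^\star$,
\begin{equation}\label{eq:goal}
\lim_{k\to\infty}\Prob\Big(\inf_{\phi\in\M}d^1(\phi)>D_\alpha\Big)=1.
\end{equation}

For bounded replication counts, the argument in \cite{keslin} derives a uniform law of large numbers from the Arzel\`a--Ascoli theorem, finds a gap in expectation from the folded normal mean and Gautschi's inequality, and treats functions of large supremum norm separately. For divergent counts, it proves a limit for one summand at a fixed shift; the passage from that limit to \eqref{eq:goal} is not written out.

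We replace all of these steps by one estimate, Lemma~\ref{lem:linear}. On each cell of a finite partition of $\X$, we bound the discrepancy from below using two straight lines whose random coefficients do not depend on $\phi$. Chebyshev's inequality for these finitely many coefficients then controls every $\phi$ at once, however large $\phi$ or the replication counts may be.

We work under the assumptions of \cite{keslin}, except that $n(k,x)$ need not be monotone in $k$. All functions on $\X$ are Borel.

\begin{enumerate}
\item Normal Outputs: Given the design, the replications are independent, and those at $x$ have law $N(\mu(x),\sigma^2(x))$.
\item Variance Bounds: $0<\underline\sigma\le\sigma(x)\le\overline\sigma<\infty$ on $\X$.
\item Lipschitz Counts: For some $\lambda'\geq 0$ and all $k,x,y$, $\;n(k,x)-n(k,y)\le\lambda's(x,y)$.
\item At Least Four Replications: $n(k,x)\ge4$ for all $k,x$.
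\item Compact Domain: $(\X,s)$ is compact.
\item Random Design: $X_1,\ldots,X_k$ are independent with common law $\pi$.
\end{enumerate}

The design must also be able to distinguish $\mu$ from $\M$. Put
$$\|h\|_1=\int_\X|h|\,d\pi,\qquad \gamma_\lambda=\inf_{\phi\in\M}\|\mu-\phi\|_1 .$$
We prove \eqref{eq:goal} whenever $\gamma_\lambda>0$, which is the hypothesis made in \cite[Lemma 3]{keslin}. Lemma~\ref{lem:sep} shows that this condition is necessary, and that it holds for every $\lambda<\lambda^\star$ if $\pi$ has full support.

Dividing the outputs, $\phi$ and $\lambda$ by $\overline\sigma$ does not change the test, so we take $\overline\sigma=1$. Let $m_k=\min_x n(k,x)$ and define
$$e_i=\hat\mu_i-\mu(X_i),\qquad Z_i=\frac{\sqrt{n_i}\,e_i}{\sigma(X_i)},\qquad w_i=\frac{\sqrt{n_i/m_k}}{\hat\sigma_i}.$$
For each $k$, the triples $(X_i,w_i,Z_i)$ are i.i.d. Because the mean and variance of a normal sample are independent, $Z_i$ is a standard normal variable independent of $(X_i,w_i)$. Moreover, with $K=\sqrt{3(1+\lambda'\diam\X)}/\underline\sigma\ge1$,
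\begin{equation}\label{eq:facts}
2|e_i|\le|Z_i|,\qquad \E(w_i\mid X_i)\ge1,\qquad \E(w_i^2)\le K^2 .
\end{equation}
The first bound holds since $n_i\ge4$. The second follows from Jensen's inequality and $\E(\hat\sigma_i^2\mid X_i)\le1$. The third follows from $n_i\le m_k+\lambda'\diam\X$ and the inverse chi-squared moment $\E(\sigma^2(X_i)/\hat\sigma_i^2\mid X_i)=(n_i-1)/(n_i-3)\le3$.

\begin{lemma}\label{lem:linear}
A Linear Lower Bound: For every $\lambda\ge0$ and $\epsilon>0$ there is $p>0$, not depending on $k$, such that with probability $1-O(1/k)$,
$$\frac{d^1(\phi)-d^1(\mu)}{k\sqrt{m_k}}\ \ge\ \frac p2\,\big(\|\mu-\phi\|_1-\epsilon\big)\qquad\text{simultaneously for all }\phi\in\M .$$
\end{lemma}

\begin{proof}
Set $\delta=\epsilon/(7K)$ and $\sgn(0)=1$, and let $I(\cdot)$ denote an indicator. By symmetry,
$$p:=\Prob(|Z_i|\le\delta)=\E\sgn(\delta+Z_i)=\E\sgn(\delta-Z_i).$$
For every real $t$, with $\pm$ standing for the sign of $t$,
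\begin{equation}\label{eq:lines}
|e_i+t|-|e_i|\ \ge\ |t|\sgn(\delta\pm Z_i)-\delta\,I(|Z_i|\le\delta).
\end{equation}
Indeed, if $|Z_i|>\delta$, the right side is $t\sgn(e_i)$, and \eqref{eq:lines} says that the absolute value lies above its tangent at $e_i$. If $|Z_i|\le\delta$, the left side is at least $|t|-2|e_i|\ge|t|-\delta$, which is the right side.

(Extracting a sign term from $|e+t|-|e|$ is standard in least absolute deviation regression; see Pollard \cite{pollard} and Knight \cite{knight}. Shifting the signs by $\delta$ is the device in the classical consistency proof for a sample median; see van der Vaart \cite[Section 5.2]{vdv}.)

By compactness, partition $\X$ into finitely many nonempty Borel cells $C_j$ satisfying $(\lambda+\lambda^\star)\diam C_j\le p\delta$. The partition does not depend on $k$. Define
$$S_j^\pm=\frac1k\sum_{i=1}^k w_i\,I(X_i\in C_j)\sgn(\delta\pm Z_i),\qquad
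U=\frac1k\sum_{i=1}^k w_i\big(p+I(|Z_i|\le\delta)\big).$$
By independence and \eqref{eq:facts}, $\E S_j^\pm\ge p\,\pi(C_j)$ and $\E U\le2pK$, and each of these averages has variance at most $4K^2/k$. If $\pi(C_j)=0$, then $S_j^\pm=0$ almost surely. Chebyshev's inequality for the remaining averages shows that, with probability $1-O(1/k)$,
\begin{equation}\label{eq:event}
\min(S_j^+,S_j^-)\ge\frac p2\,\pi(C_j)\ \text{ for all }j,\qquad U\le3pK .
\end{equation}

Suppose \eqref{eq:event} holds, and take any $\phi\in\M$. Let $t_j$ be a value of $h=\mu-\phi$ on $C_j$, so that $|h-t_j|\le p\delta$ throughout $C_j$. For $X_i\in C_j$,
$$|\hat\mu_i-\phi(X_i)|=|e_i+h(X_i)|\ge|e_i+t_j|-p\delta .$$
Apply \eqref{eq:lines} with $t=t_j$, multiply by $w_i/k$ and sum over $i$ to obtain
\begin{align*}
\frac{d^1(\phi)-d^1(\mu)}{k\sqrt{m_k}}
&\ge\sum_j|t_j|\min(S_j^+,S_j^-)-\delta U\\
&\ge\frac p2\sum_j|t_j|\,\pi(C_j)-3pK\delta\\
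&\ge\frac p2\big(\|h\|_1-p\delta-6K\delta\big).
\end{align*}
Finally, $p\delta+6K\delta\le7K\delta=\epsilon$.
\end{proof}

\begin{lemma}\label{lem:sep}
The Separation Condition: If $\pi$ has full support and $0\le\lambda<\lambda^\star$, then $\gamma_\lambda>0$. For any $\pi$, if $\gamma_\lambda=0$, then $\lambda$ is rejected with probability at most $\alpha$ for every $k$.
\end{lemma}

\begin{proof}
For $\phi\in\M$ and $x,y\in\X$, the triangle inequality gives
$$|\mu(x)-\phi(x)|+|\mu(y)-\phi(y)|\ \ge\ \max\big\{|\mu(x)-\mu(y)|-\lambda s(x,y),\,0\big\}.$$
Hence $2\gamma_\lambda$ is at least the integral of the right side against $\pi\times\pi$. The right side is continuous, and it is positive somewhere when $\lambda<\lambda^\star$. Full support then makes the integral positive.

If $\gamma_\lambda=0$, some sequence in $\M$ converges to $\mu$ at $\pi$-almost every point. Thus $\inf_{\phi\in\M}d^1(\phi)\le d^1(\mu)$ almost surely, and $d^1(\mu)$ exceeds $D_\alpha$ with probability $\alpha$.
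\end{proof}

\begin{theorem}\label{thm:main}
Consistency: Under Assumptions 1--6, if $\gamma_\lambda>0$, then
$$\Prob(\hat\lambda_\alpha\ge\lambda)\ \ge\ \Prob\Big(\inf_{\phi\in\M}d^1(\phi)>D_\alpha\Big)=1-O(1/k).$$
In particular, if $\pi$ has full support, then \eqref{eq:goal} holds for every $0\le\lambda<\lambda^\star$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:linear} with $\epsilon=\gamma_\lambda/2$, and put $b=p\gamma_\lambda/4$. Since $\sqrt{m_k}\ge2$, with probability $1-O(1/k)$,
\begin{equation}\label{eq:gap}
\inf_{\phi\in\M}d^1(\phi)\ge d^1(\mu)+2bk .
\end{equation}
Under the law used to define $D_\alpha$, conditional on the design or not, $d^1(\mu)$ is a sum of $k$ independent terms with second moments at most $3$. Let $a$ be its mean under that law. By Chebyshev's inequality, $|d^1(\mu)-a|<bk$ except with probability at most $3/(b^2k)$. In particular, $D_\alpha\le a+bk$ as soon as $3/(b^2k)\le\alpha$. Therefore, with probability $1-O(1/k)$,
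$$d^1(\mu)+2bk>a+bk\ge D_\alpha,$$
and \eqref{eq:gap} shows that $\lambda$ is rejected. The classes $\M$ increase with $\lambda$, so rejection of $\lambda$ implies $\hat\lambda_\alpha\ge\lambda$. The last assertion follows from Lemma~\ref{lem:sep}.
\end{proof}

\begin{remark}
The proof uses $\alpha$ only through the condition $3/(b^2k)\le\alpha$. If $\pi$ has full support, $\alpha_k\to0$ and $k\alpha_k\to\infty$, it therefore combines with $\Prob(\hat\lambda_{\alpha_k}>\lambda^\star)\le\alpha_k$ to give $\hat\lambda_{\alpha_k}\to\lambda^\star$ in probability.

For fixed $\alpha$, such two-sided convergence can fail. Take $\X=\{0,1\}$, $\pi$ uniform, $n\equiv4$ and any $\lambda>\lambda^\star$. By Lemma~\ref{lem:linear}, with probability tending to one, no $\phi\in\M$ with $\|\mu-\phi\|_1\ge\epsilon$ has smaller discrepancy than $\mu$. Every other $\phi$ has $|\mu-\phi|\le2\epsilon$ at both points, so the tangent inequality gives
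$$d^1(\mu)-d^1(\phi)\le4\epsilon\sum_{x\in\X}\Big|\sum_{i:X_i=x}w_i\sgn(Z_i)\Big|.$$
The right side has mean at most $8K\epsilon\sqrt k$. As $\epsilon$ is arbitrary, $(d^1(\mu)-\inf_{\phi\in\M}d^1(\phi))/\sqrt k\to0$ in probability. By the central limit theorem for $d^1(\mu)$, the probability of rejecting $\lambda$ tends to $\alpha$, and so $\liminf_k\Prob(\hat\lambda_\alpha\ge\lambda)\ge\alpha$.
\end{remark}

\end{document}
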